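# Exponential Lower Bounds for Fundamental Domains That Break All Matrix or Graph Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fundamental domain for a symmetric integer program with variables in $\{0,\ldots,K\}$ is *complete* if it keeps exactly one integer point of each orbit. When only the columns of a matrix are permuted, a suitable ordering vector gives a complete domain with linearly many inequalities. We show that $2^{\Omega(n)}$ inequalities are needed when both the rows and the columns of an $n\times n$ matrix are permuted, or the vertices of an $n$-vertex graph. For binary variables this holds for every ordering vector, and more generally for every convex domain whose translates meet face-to-face. For $K\ge3$ it holds for every convex domain. The bounds are unconditional, and are optimal up to a logarithmic factor in the exponent.

Under the same hypotheses on the domain, a primitive group that is neither symmetric nor alternating can be handled with quasi-polynomially many inequalities only if its order is quasi-polynomial. Finally, for $k$ commuting vertex swaps and $K\ge24k^2$, we prove an exponential bound for arbitrary linear systems in the original variables.

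## 1 Introduction

A standard way to remove symmetry from an integer program is to add linear inequalities that discard all but one of each set of equivalent solutions. Friedman [6] gave a general construction of this kind: fix an "ordering vector" $c$ and keep the points that maximize $c\cdot x$ over their orbit. The resulting fundamental domain is defined by one inequality per group element. For column permutations it is nevertheless tractable, and since $c$ can be chosen freely one may hope that a good choice makes other large groups tractable too.

For example, in a block design problem $x_{ij}$ indicates whether point $i$ lies in block $j$, and both points and blocks are interchangeable. In a graph search problem $x_{ij}$ indicates an edge, and the vertices are interchangeable. These are two of the most studied symmetries, and no compact complete system of constraints is known for either. For graphs, complete lexicographic systems have been computed only up to 11 vertices [4].

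Most earlier negative results concern a particular choice of representatives. Finding lexicographic leaders is NP-hard [2, 5], and the same is true for the Gray code and snake orders on matrices [10]. Luks and Roy [8] found groups whose lexicographic leader formulas need exponentially many group elements. Anders, Brenner and Rattan [1] allow arbitrary representatives. They show that efficient complete symmetry breaking for matrices or graphs would put graph isomorphism in coNP. As they note, this consequence is not implausible, so their result is a barrier rather than evidence of impossibility.

Our setting is that of Verschae, Villagra and von Niederhäusern [13], who study how the size of a fundamental domain relates to the amount of symmetry it removes. They show that the Schreier–Sims inequalities [12] give every permutation group on $N$ variables a fundamental domain with fewer than $N$ facets. That domain may keep exponentially many equivalent binary points.

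In this paper we show that, for matrices and graphs, removing all the equivalent points has an exponential cost. For binary programs we prove this for every ordering vector, and more generally for every face-to-face domain. If the variables take at least four values, we prove it for every convex fundamental domain.

The difficulty is that a domain may label each matrix or graph as it pleases, so we cannot name useful points that it must contain. We therefore count objects that do not depend on the labeling, namely conjugacy classes of stabilizers. We show that a stabilizer isomorphic to $Z_2^\ell$ is determined by $\ell$ facets. We then construct $n^{\Omega(n)}$ non-conjugate stabilizers with $\ell\le\log n$.

Section 2 gives the definitions, and Section 3 proves the counting bound for an arbitrary permutation group. Section 4 applies it to matrices and graphs, and Section 5 to primitive groups. Section 6 treats a product of commuting swaps, where a larger range of values lets us drop the requirement that the inequalities define a fundamental domain. Section 7 concludes.

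## 2 Group Actions and Fundamental Domains

Let $G$ be a group of permutations of the coordinates of $\mathbb R^N$, and let $X=[0,K]^N$ for an integer $K\ge1$. We write $G_x$ for the stabilizer of $x$. Logarithms are to base 2.

A *fundamental domain* is a closed convex set $F\subseteq X$ whose translates $gF$, $g\in G$, cover $X$ and have pairwise disjoint interiors. Thus, as in [13], minimality is part of the definition. We call $F$ *complete* if it contains exactly one point of every orbit of integer points of $X$.

**Lemma 1.** *Every fundamental domain has the form $F=X\cap C$, where $C$ is a polyhedral cone with at most $|G|-1$ facets whose translates cover $\mathbb R^N$ and have disjoint interiors. Any linear description of $F$ within $X$ has at least one inequality for each facet of $C$.*

Proof: The origin and the center $o$ of $X$ are fixed by $G$, so they lie in every translate of $F$. For each $g\ne1$ choose a hyperplane separating the convex bodies $F$ and $gF$. It contains $0$ and $o$. Let $C$ be the intersection of the corresponding closed halfspaces that contain $F$.

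An interior point of $X\cap C$ lies in no $gF$ with $g\neq1$, so it lies in $F$. Hence $F=X\cap C$. The translates of $C$ tile a neighborhood of $o$. They are invariant under positive scaling and under shifts by $o$, so they tile $\mathbb R^N$. Every facet of $C$ contains $o$, and so gives a facet of $F$ that meets the interior of $X$. □

Let $f(F)$ be the number of facets of $C$. We call $g\in G$ a *neighbor* if $C\cap gC$ has dimension $N-1$, and we write $\nu(F)$ for the number of neighbors. The domain is *face-to-face* if $C\cap gC$ is a face of $C$ for every $g$. In that case $\nu(F)\le f(F)$, because two other translates containing the same facet of $C$ would overlap.

An ordering vector $c\in\mathbb R^N$ defines the set
$$F_c=\{x\in X\mid c\cdot x\ge c\cdot gx\quad\forall g\in G\}.$$
We call $c$ complete if every orbit of integer points of $X$ has a unique maximizer of $c\cdot x$. For example, $\hat c=((K+1)^{N-1},\ldots,K+1,1)$ is complete for every group.

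**Lemma 2.** *If $c$ is complete, then $F_c$ is a complete face-to-face fundamental domain.*

Proof: Suppose that $g$ fixes $c$ and moves the coordinate $i$. Let $x$ be the indicator vector of $\{j\mid c_j>c_i\}\cup\{i\}$. Then $x$ and $gx$ are distinct, and both maximize $c\cdot x$ among binary vectors of their weight. This contradicts completeness.

Thus the points $gc$ are distinct. They lie on a sphere, so all of them are vertices of their convex hull. The set $F_c$ is the intersection of $X$ with the normal cone at $c$, and the translates of this cone are the maximal cones of the normal fan. □

Not all domains arise from ordering vectors. For example, let $Z_8$ shift eight coordinates cyclically, and put $y_i=x_i-x_{i+4}$ for $i\le4$. The generator maps $y$ to $(-y_4,y_1,y_2,y_3)$. It has two orbits of size 8 on sign patterns, represented by $(+,+,+,+)$ and $(+,-,+,+)$. Hence
$$y_1\ge0,\qquad y_3\ge0,\qquad y_4\ge0$$
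defines an (incomplete) fundamental domain. It has three facets and six neighbors.

This domain lies in no $F_c$ with $c$ nonconstant. Indeed, its cone contains the subspace $y_1=y_3=y_4=0$, whose translates span $\mathbb R^8$, while the largest subspace in the cone of such an $F_c$ is invariant and proper. So the domain is not even one of the generalized Dirichlet domains of [13], which iterate the construction of $F_c$.

We use completeness through the following fact. For $x\in C$, let $C_x$ be the cone of all $y$ such that $a\cdot y\ge0$ for every inner facet normal $a$ of $C$ with $a\cdot x=0$. Near $x$, the cone $C$ coincides with $x+C_x$.

**Lemma 3.** *Let $F$ be complete and let $x\in F$ be an integer point. Then the cones $hC_x$, $h\in G_x$, cover $\mathbb R^N$ and have disjoint interiors.*

Proof: We have $x\in gC$ exactly when $g^{-1}x\in F$, which by completeness means $g\in G_x$. The other translates are closed, so they miss a small ball around $x$. Within a small enough ball, $hC$ coincides with $x+hC_x$ for all $h\in G_x$. □

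## 3 Facets and Stabilizers

We now show that a small stabilizer can be recovered from a few neighbors or facets. The first lemma is a local form of the classical fact that the neighbors of a fundamental polyhedron generate the group [11, 13].

**Lemma 4.** *Let $F$ be complete and let $x\in F$ be an integer point. Then $G_x$ is generated by the neighbors it contains.*

Proof: Suppose that these neighbors generate a proper subgroup $H'$ of $G_x$. Let $U$ be the union of the cones $hC_x$ with $h\in H'$, and let $V$ be the union of those with $h\in G_x\setminus H'$. By Lemma 3 these closed sets cover $\mathbb R^N$, and both have nonempty interior.

If $hC_x\cap h'C_x$ has dimension $N-1$, then $h^{-1}h'$ is a neighbor. Hence $U\cap V$ is a finite union of cones of dimension at most $N-2$, and its complement is connected. But $U$ and $V$ split this complement into two disjoint nonempty relatively closed sets, a contradiction. □

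This suffices for face-to-face domains. In general one facet may be shared by many neighbors, and we need a different argument. It uses the fact that two binary points of $F$ can be combined into one point of $F$ with entries in $\{0,1,2,3\}$.

**Lemma 5.** *Let $K\ge3$, let $F$ be complete, and let $x\in F$ be a binary point with $G_x\cong Z_2^\ell$. There are $\ell$ facets of $C$ containing $x$ such that every binary point $x'\in F$ that lies on all of them satisfies $G_x\subseteq G_{x'}$.*

Proof: Write $H=G_x$. The space $\mathbb R^N$ is the orthogonal sum of the subspaces
$$V_\psi=\{v\mid hv=\psi(h)v\quad\forall h\in H\},$$
where $\psi:H\to\{\pm1\}$ runs over the characters of $H$.

For $i=1,\ldots,\ell$ we choose an inner facet normal $a_i$ with $a_i\cdot x=0$, and a character $\psi_i$, with two properties:

- $a_i$ is orthogonal to $V_{\psi_j}$ for all $j<i$;
- the component $v_i$ of $a_i$ in $V_{\psi_i}$ is nonzero.

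Suppose the choices before step $i$ have been made, and let $U=V_{\psi_1}+\cdots+V_{\psi_{i-1}}$, with $U=\{0\}$ for $i=1$. This subspace is $H$-invariant, so by Lemma 3 the $H$-translates of $C_x\cap U$ cover it. Therefore $C_x\cap U$ has an interior point $p$ relative to $U$.

Since $i-1<\ell$, some $h\ne1$ lies in the kernels of all the earlier characters, and this $h$ fixes $p$. The cones $C_x$ and $hC_x$ have disjoint interiors, so $p$ lies on the boundary of $C_x$. Choose a facet normal $a_i$ with $a_i\cdot x=a_i\cdot p=0$. It is nonnegative on a neighborhood of $p$ in $U$, so it vanishes on $U$. Let $\psi_i$ be any character in which $a_i$ has a nonzero component. This completes step $i$.

For $\varepsilon\in\{\pm1\}^\ell$ put
$$y(\varepsilon)=\sum_{j=1}^\ell\varepsilon_j\delta^jv_j .$$
We have $a_i\cdot v_j=0$ for $j<i$, and $a_i\cdot v_i>0$. So for sufficiently small $\delta>0$, the number $a_i\cdot y(\varepsilon)$ is nonzero and has sign $\varepsilon_i$, for all $i$ and $\varepsilon$.

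Now let $x'\in F$ be binary with $a_i\cdot x'=0$ for all $i$, and put $z=2x+x'$. Since $C$ is a cone and $K\ge3$, the point $z$ is an integer point of $F$. The binary digits of its entries determine $x$ and $x'$, so $G_z=H\cap G_{x'}$. Also $a_i\cdot z=0$, so each $a_i$ is nonnegative on $C_z$.

By Lemma 3 applied to $z$, for each $\varepsilon$ there is an $h\in G_z$ with $hy(\varepsilon)\in C_z$. The sign of $a_i\cdot hy(\varepsilon)$ is $\psi_i(h)\varepsilon_i$, so $\psi_i(h)=\varepsilon_i$ for all $i$. Different $\varepsilon$ therefore give different $h$. Thus $|G_z|\ge2^\ell$, and so $G_z=H$. □

Let $\sigma_\ell(G)$ be the number of conjugacy classes of subgroups of $G$ that are stabilizers of binary points and are isomorphic to $Z_2^\ell$.

**Theorem 1.** *Let $F$ be a complete fundamental domain for a permutation group $G$, and let $\ell\ge1$. Then $\nu(F)\ge\sigma_\ell(G)^{1/\ell}$. If $F$ is face-to-face or $K\ge3$, then also*
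$$f(F)\ge\sigma_\ell(G)^{1/\ell}.$$

Proof: Every orbit meets $F$, so each of the classes contains a group $G_x$ with $x\in F$ binary. Choose one such $x$ per class.

By Lemma 4 the neighbors in $G_x$ generate it, so $\ell$ of them form a basis. Different classes receive different $\ell$-tuples of neighbors, whence $\nu(F)^\ell\ge\sigma_\ell(G)$. This also proves the face-to-face case.

If $K\ge3$, assign to $x$ the $\ell$-tuple of facets given by Lemma 5. If $x$ and $x'$ receive the same tuple, then $G_x=G_{x'}$. Hence $f(F)^\ell\ge\sigma_\ell(G)$. □

## 4 Matrices and Graphs

Let $S_r\times S_k$ permute the rows and columns of an $r\times k$ matrix. Either factor alone is easy to handle. For the column group, take $c_{ij}=(K+1)^i(k-j)$. By the rearrangement inequality, $F_c$ requires only that the sums $\sum_i(K+1)^ix_{ij}$ be nonincreasing in $j$. This is a complete domain with $f(F_c)=k-1$.

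For the product we construct many small stabilizers. The construction uses parity gadgets, in the spirit of Cai, Fürer and Immerman [3]. Fix $d\ge2$, and assume that $k\le r\le(k+1)^{d-1}$ and that $k$ is large in terms of $d$.

Let $q=2^\ell$ be the largest power of two with $2q-2\le k$, so that $k+1\le4q$. Put $p=k-(2q-2)$, and define integers $s$ and $u$ by
$$r-p-q=2^ds+u,\qquad \ell\le u<\ell+2^d .$$
Let $H=\mathbb F_2^\ell$. Fix distinct nonzero linear functionals $\lambda_1,\ldots,\lambda_u\in H^*$, of which the first $\ell$ form a basis.

Given a set $\mathcal L$ of $s$ subspaces of $H^*$, each of dimension $d$, we define a binary matrix $B_{\mathcal L}$. Its $2q-2$ columns are the affine hyperplanes of $H$, two for each nonzero functional. It has three kinds of rows.

- A *point row* for each point of $H$, with ones in the $q-1$ hyperplanes containing the point.
- A *flat row* for each $L\in\mathcal L$ and each of the $2^d$ cosets of $L^\perp$, with ones in the $2^d-1$ hyperplanes containing the coset.
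- A *marker row* for each $i\le u$, with ones in the $2i$ hyperplanes belonging to $\lambda_1,\ldots,\lambda_i$.

Let $T$ be the $p\times p$ matrix with ones on and above the diagonal and zeros below it. Let $M_{\mathcal L}$ be the block diagonal matrix with blocks $B_{\mathcal L}$ and $T$. It has $r$ rows and $k$ columns.

The translations of $H$ permute the points, cosets and hyperplanes. Letting them fix all other rows and columns, we obtain a subgroup $H_{\mathcal L}\cong Z_2^\ell$ of $S_r\times S_k$ that fixes $M_{\mathcal L}$.

**Lemma 6.** *The stabilizer of $M_{\mathcal L}$ in $S_r\times S_k$ is $H_{\mathcal L}$.*

Proof: Let $g$ fix $M_{\mathcal L}$. Viewed as bipartite graphs, the nonempty blocks are connected. The block $T$ has distinct row sums and distinct column sums, so it has no nontrivial symmetry, whereas $B_{\mathcal L}$ does. Hence $g$ preserves both blocks and acts trivially on $T$.

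The marker rows are the only rows of $B_{\mathcal L}$ of even weight, and their weights are distinct. So $g$ fixes them, and preserves the pair of columns of each $\lambda_i$. After composing with a translation, we may assume that $g$ fixes each column of $\lambda_1,\ldots,\lambda_\ell$.

The point rows are the rows of $B_{\mathcal L}$ of weight $q-1$, and they are distinguished by their entries in these columns. So $g$ fixes them. The point rows in turn distinguish all columns of $B_{\mathcal L}$, so $g$ fixes every column. Finally, the rows are pairwise distinct, so $g=1$. □

Call $\mathcal L$ and $\mathcal L'$ *equivalent* if a linear automorphism of $H$ carries one to the other. Let $\mathcal F$ contain one set from each equivalence class.

**Lemma 7.** *The groups $H_{\mathcal L}$, $\mathcal L\in\mathcal F$, are pairwise non-conjugate, even in the symmetric group on all $r+k$ rows and columns. Moreover, for fixed $d$ and $k\to\infty$,*
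$$\frac{\log|\mathcal F|}{\ell}\ge\left(2^{-d-2}-o(1)\right)r .$$

Proof: The group $H_{\mathcal L}$ has one orbit of size $q$. For each $L\in\mathcal L$ it has one orbit of size $2^d$, on which it acts with kernel $L^\perp$. All other orbits have size at most 2. A conjugation from $H_{\mathcal L}$ to $H_{\mathcal L'}$ induces an automorphism of $H$ that matches the kernels of the orbits of size $2^d$. So $\mathcal L$ and $\mathcal L'$ are equivalent.

There are at least $2^{d(\ell-d)}$ subspaces of dimension $d$, and $s\le r\le(4q)^{d-1}$. Each equivalence class has at most $2^{\ell^2}$ members. Using $\binom as\ge(a/s)^s$, we get
$$\log|\mathcal F|\ge s(\ell-d^2-2d)-\ell^2 .$$
Finally, $2^ds=r-k+q-2-u\ge r/4-2-u$, while $\ell$ and $u$ are $\Theta(\log k)$. □

Theorem 1 and Lemmas 6 and 7 together prove our main result.

**Theorem 2.** *Fix $d\ge2$, and let $S_r\times S_k$ act on $r\times k$ matrices, where $k\le r\le(k+1)^{d-1}$. Let $F$ be a complete fundamental domain, and assume that $F$ is face-to-face or that $K\ge3$. Then*
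$$f(F)\ge2^{(2^{-d-2}-o(1))r}.$$
*In particular, for binary $n\times n$ matrices, $f(F_c)\ge2^{(1/16-o(1))n}$ for every complete ordering vector $c$.*

The same construction applies to graphs.

**Theorem 3.** *Let $S_n$ act on the $\binom n2$ edge variables of a graph. Let $F$ be a complete fundamental domain, and assume that $F$ is face-to-face or that $K\ge3$. Then $f(F)\ge2^{(1/32-o(1))n}$.*

Proof: Take $d=2$, $r=\lceil n/2\rceil$ and $k=\lfloor n/2\rfloor$. Define a graph $\Gamma_{\mathcal L}$ whose vertices are the rows and columns of $M_{\mathcal L}$. Join a row to a column when their entry is 1, and join every two columns.

Each column has degree at least $k$. Each row has degree at most $\max(q-1,2u,p)<k$. So automorphisms map rows to rows, and by Lemma 6 the automorphism group of $\Gamma_{\mathcal L}$ is $H_{\mathcal L}$. Now apply Lemma 7 and Theorem 1. □

By Theorem 1, the bounds of both theorems hold for $\nu(F)$ for every complete domain, whatever the value of $K$. In the other direction, $f(F_{\hat c})<|G|$, which is $2^{O(r\log r)}$ for matrices and $2^{O(n\log n)}$ for graphs. Thus the exponents are optimal up to a logarithmic factor.

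## 5 Primitive Groups

Friedman's general bound is polynomial in the order of the group, and he singled out the symmetric group as one for which much less work is needed. We now show that, in terms of facets, it is essentially the only such primitive group. We use the following theorem of Maróti [9], which relies on the classification of finite simple groups.

*If $G$ is a primitive group of degree $N$, then one of the following holds.*

1. *$(A_m)^b\le G\le S_m\wr S_b$, acting on $b$-tuples of $t$-element subsets of $\{1,\ldots,m\}$, so that $N=\binom mt^b$.*
2. *$G$ is one of $M_{11},M_{12},M_{23},M_{24}$.*
3. *$|G|<N^{1+\lfloor\log N\rfloor}$.*

**Theorem 4.** *There is an absolute constant $\alpha$ with the following property. Let $G$ be a primitive group of degree $N$ that does not contain $A_N$. Let $F$ be a complete fundamental domain, and assume that $F$ is face-to-face or that $K\ge3$. Then*
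$$|G|\le\bigl(Nf(F)\bigr)^{\alpha\log N}.$$

Proof: Only case 1 needs an argument. We may assume $1\le t\le m/2$ and $(t,b)\ne(1,1)$. Since $N\ge\max(m,2^t)^b$, we have
$$\log|G|\le bm\log m+b\log b\le m\log N+(\log N)^2 .$$
If $m$ is bounded, or $t>m/20$, or $b>m$, then $m=O(\log N)$ and we are done. In the remaining cases it suffices to prove $\log f(F)=\Omega(m)$.

We use the construction of Section 4 with $d=2$. A nonzero translation acts by $q/2$ transpositions on the point rows, by $q/2$ on the columns, and by zero or two on each orbit of flat rows. So it is even both on the rows and on the columns.

*Case $t\ge2$.* Let $\Gamma_{\mathcal L}$ be the graph from Theorem 3 on $m$ vertices, and let $E_{\mathcal L}$ be its set of independent $t$-sets. The rows form an independent set, and each column is nonadjacent to at least $q/2\ge m/20\ge t$ point rows. So two distinct vertices are nonadjacent exactly when some member of $E_{\mathcal L}$ contains both. Hence the stabilizer of $E_{\mathcal L}$ in $S_m$ is $H_{\mathcal L}$.

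Choose distinct $\mathcal L_1,\ldots,\mathcal L_b\in\mathcal F$, and let $x$ be the indicator vector of $E_{\mathcal L_1}\times\cdots\times E_{\mathcal L_b}$. The factors are pairwise non-isomorphic by Lemma 7, so no symmetry of $x$ can permute them. Thus
$$G_x=H_{\mathcal L_1}\times\cdots\times H_{\mathcal L_b}\cong Z_2^{b\ell},$$
where we use that this product lies in $(A_m)^b$. By Lemma 7 again, different $b$-subsets of $\mathcal F$ give non-conjugate groups. Theorem 1 yields $f(F)^{b\ell}\ge(|\mathcal F|/b)^b$, and so $f(F)\ge(|\mathcal F|/m)^{1/\ell}=2^{\Omega(m)}$.

*Case $t=1$, $b\ge2$.* Take $r=k=m$. Choose distinct $\mathcal L_2,\ldots,\mathcal L_b\in\mathcal F$, and write $M_e=M_{\mathcal L_e}$. Let $x$ be the indicator vector of
$$Y=\{(j,i_2,\ldots,i_b)\mid M_e(i_e,j)=1\quad\text{for }e=2,\ldots,b\}.$$
No column is zero, so the projection of $Y$ to positions $e$ and $1$ is the support of $M_e$.

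Let $g\in S_m\wr S_b$ preserve $Y$. We claim that $g$ keeps the first position in place.

- For $b=2$, the matrix $M_2$ would otherwise be isomorphic to its transpose. This is impossible, since its stabilizer has a row orbit of size $q$ and only column orbits of size at most 2.
- For $b\ge3$, fixing any value in the first position leaves a Cartesian product. Fixing a point row in position $e\ge2$ does not, because that row has ones in two columns, and these columns differ in each of the other matrices. So the first position is distinguished from all the others.

The matrices $M_e$ are pairwise non-isomorphic, so $g$ keeps all positions in place. Thus $g=(\pi_1,\ldots,\pi_b)$ with $(\pi_e,\pi_1)\in H_{\mathcal L_e}$ for all $e\ge2$. The group $H$ acts faithfully on the columns, in the same way for each $e$. Therefore $G_x$ is a single copy of $H$, acting on all positions at once by even permutations.

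In position $e\ge2$, the kernels of the orbits of size 4 determine $\mathcal L_e$ up to equivalence. In the first position there are no such orbits. Hence the conjugacy class of $G_x$ determines the set $\{\mathcal L_2,\ldots,\mathcal L_b\}$. Varying $\mathcal L_2$ gives $\sigma_\ell(G)\ge|\mathcal F|-m$, and Theorem 1 gives $f(F)=2^{\Omega(m)}$. □

Both excluded groups are true exceptions. For $S_N$, the domain $F_{\hat c}$ is given by $x_1\ge\cdots\ge x_N$.

For $A_N$, let $x$ be a generic point of a facet of the cone of $F_{\hat c}$, so that exactly two elements $g$ maximize $\hat c\cdot gx$. If $x$ has one pair of equal entries, or is sorted by an even permutation, then the maximizer is unique. So $x$ has distinct entries and is sorted by an odd permutation. Each maximizer then leaves exactly one inversion, since otherwise two successive adjacent swaps would improve it. Hence every neighbor is a product of two adjacent transpositions, and $f(F_{\hat c})\le N^2$.

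Together with Theorem 4 and the bound $f(F_{\hat c})<|G|$, this gives a classification.

**Corollary 1.** *A family of primitive groups has complete ordering vectors with $f(F_c)\le2^{(\log N)^{O(1)}}$ if and only if its members other than $S_N$ and $A_N$ have order at most $2^{(\log N)^{O(1)}}$.*

## 6 Products of Groups

Friedman [6] observed that $k$ swaps acting on disjoint sets of variables need only $k$ inequalities. He also showed by example that his argument fails for actions that merely commute. Theorem 2 shows that this failure can be exponential. We now show that, when the variables have a larger range, it is exponential even for commuting swaps and for arbitrary linear systems.

For a *fixed* set of integer points, lower bounds on such systems were developed by Kaibel and Weltge [7]. Here the set of representatives may also be chosen freely.

Consider the edge variables of a graph with vertices $1,1',\ldots,k,k'$, where $k\ge4$ is even. Let $G\cong Z_2^k$ be generated by the vertex swaps $(i\ i')$.

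**Theorem 5.** *Let $K\ge24k^2$. Suppose that a system of $m$ linear inequalities in the edge variables is satisfied by exactly one point of each $G$-orbit of integer points of $X$. Then $m\ge2^{(k-2)/16}/k^3$.*

Proof: Let $E$ be the edge set of the complete graph on $\{1,\ldots,k\}$. For $e=ij\in E$, let $v_e$ have entry $1$ at $ij$ and $i'j'$, entry $-1$ at $ij'$ and $i'j$, and zeros elsewhere. Put $R=\lfloor K/2\rfloor\ge24|E|$.

We restrict the system to the points $R\mathbf 1+\sum_ey_ev_e$ with $y\in[-R,R]^E$. These form an invariant subset of $X$, on which $G$ acts by negating $y$ on a cut. Let $Z$ be the set of integer vectors $y$ in this cube that satisfy the system. It contains one point of each orbit of such vectors.

In particular $0\in Z$, and for each $e$ one of $\pm R\mathbf 1_e$ is in $Z$. Replacing $v_e$ by $-v_e$ where necessary, we may assume $R\mathbf 1_e\in Z$. By convexity, $Z$ contains every nonnegative integer vector with sum at most $R$. Also, each inequality $a\cdot y\ge-\beta$ of the system has $\beta\ge0$ and $a_e\ge-\beta/R$ for all $e$.

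Let $W$ be a cut with $h=k/2$ vertices on each side, let $S=E\setminus W$, and let $e\in W$. The point $6\cdot\mathbf 1_S+\mathbf 1_e$ is in $Z$, so its image $6\cdot\mathbf 1_S-\mathbf 1_e$ is not. For each pair $(W,e)$, choose an inequality that this image violates. Then
$$a_e>\beta+6\sum_{g\in S}a_g\ge\beta+6\sum_{g\in S}|a_g|-\frac{12|E|\beta}{R}\ge\frac\beta2+6\sum_{g\in S}|a_g|.\tag{1}$$
Define $D(W,e)=\{g\in E\mid |a_g|\ge a_e/6\}$. By (1), this set is contained in $W$. It depends only on $e$ and on the chosen inequality, so at most $m|E|$ different sets arise.

Next we show that one of these sets is large for each $W$. Let $Q\subseteq W$ be a 4-cycle, and consider a vector with entries $4,4,4,-4$ on $Q$ and zeros elsewhere. Every cut meets $Q$ in an even number of edges, so the representative $y\in Z$ of this vector has $y_e=-4$ for some $e\in Q$. The inequality chosen for $(W,e)$ holds at $y$, so by (1)
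$$-4a_e+4\sum_{g\in Q\setminus\{e\}}|a_g|\ge-\beta>-2a_e .$$
Hence $D(W,e)$ contains a second edge of $Q$. We assign $Q$ to $e$.

The cut $W$ has $h^2$ edges and $h^2(h-1)^2/4$ four-cycles. So some edge $e$ is assigned at least $(h-1)^2/4$ cycles. Each of them passes through a vertex outside $e$ that is covered by $D(W,e)$. Such a vertex lies on only $h-1$ of the 4-cycles of $W$ through $e$. Therefore $D(W,e)$ covers at least $(h-1)/4$ vertices, and contains a forest with at least $(h-1)/8$ edges.

At most $2^{k-(h-1)/8}$ vertex sets define a cut containing a given forest of this size. Counting the vertex sets of size $h$ gives
$$m\,|E|\,2^{k-(h-1)/8}\ge\binom kh\ge\frac{2^k}{k+1},$$
which proves the bound. □

## 7 Conclusions

No choice of ordering vector gives a compact complete fundamental domain for row-column or graph symmetry. Once the variables take four values, no other convex fundamental domain does so either. The obstruction is the number of non-conjugate small stabilizers, which does not depend on the choice of representatives.

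Two cases remain open. For binary matrices and graphs with a domain that is not face-to-face, we bound only the number of neighbors, and we do not know whether the number of facets must also be exponential. We also do not know whether Theorem 5, which allows arbitrary linear systems, extends to binary variables or to the full row-column group. Finally, all of our bounds count inequalities in the original variables, so they do not rule out efficient separation or compact formulations with auxiliary variables.

## References

1. M. Anders, S. Brenner, and G. Rattan. The complexity of symmetry breaking beyond lex-leader. arXiv:2407.04419, 2024.
2. L. Babai and E. M. Luks. Canonical labeling of graphs. In *Proc. 15th ACM Symposium on Theory of Computing (STOC)*, pages 171–183, 1983.
3. J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.
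4. M. Codish, M. Janota, and P. J. Stuckey. Compact partial symmetry breaking for graph search problems. arXiv:2609.21555, 2026.
5. J. Crawford, M. Ginsberg, E. Luks, and A. Roy. Symmetry-breaking predicates for search problems. In *Proc. Principles of Knowledge Representation and Reasoning (KR)*, pages 148–159, 1996.
6. E. J. Friedman. Fundamental domains for integer programs with symmetries. In *Proc. Combinatorial Optimization and Applications (COCOA)*, pages 146–153, 2007.
7. V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.
8. E. M. Luks and A. Roy. The complexity of symmetry-breaking formulas. *Annals of Mathematics and Artificial Intelligence*, 41:19–45, 2004.
9. A. Maróti. On the orders of primitive groups. *Journal of Algebra*, 258:631–640, 2002.
10. N. Narodytska and T. Walsh. Breaking symmetry with different orderings. arXiv:1306.5053, 2013.
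11. J. G. Ratcliffe. *Foundations of Hyperbolic Manifolds*. Springer, second edition, 2006.
12. D. Salvagnin. Symmetry breaking inequalities from the Schreier-Sims table. In *Proc. CPAIOR*, pages 521–529, 2018.
13. J. Verschae, M. Villagra, and L. von Niederhäusern. On the geometry of symmetry breaking inequalities. *Mathematical Programming*, 197:693–719, 2023.
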